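# The Price of Constant Regret for the Coalition Gain in Online Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Baudry, Richard, Cherifa, Calauzènes and Perchet study a coalition of $N$ bidders that learns how many members to send to repeated second-price auctions against $p$ competitors, all with i.i.d. values. They obtain regret independent of the horizon when the reward is unimodal, and express the belief that this requires unimodality. We determine how small the constant can be, for fixed $p$, over instances whose best arm leads by at least a small gap $\Delta$. For $p\ge2$ it is $\Theta(1/\Delta)$ under unimodality, uniformly in $N$. Without unimodality it remains finite: it is $\Theta(N/\Delta)$ when $N\Delta$ is below a small constant, and $\Theta(\Delta^{-3/2})$ when $N\Delta>1$. For $p=1$, each rate is multiplied by $\log(1/\Delta)$. The lower bounds use two distributions with at most four atoms. Only the $\Delta^{-3/2}$ upper bound uses knowledge of $\Delta$.

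## 1 Introduction

A platform that manages many advertising campaigns may have to decide how many of them enter an auction before it sees their values. Additional entrants win more often, but they also bid against each other. Baudry et al. [1] model this choice as a structured bandit and show that it can be learned at a cost that does not grow with time. They give no lower bound. This paper asks what the cost must be, and how much their unimodality assumption saves.

**Problem statement** Fix $N\ge2$ and $p\ge1$. In round $t$, the learner sends $n_t\in[N]$ bidders to face $p$ competitors.

**Assumption 1.** *Values are i.i.d. with an unknown c.d.f. $F$ on $[0,1]$, bids are truthful, and ties are broken uniformly.*

The learner sees the winning value only when the coalition wins. By exchangeability, arm $n$ returns a sample from $F^{n+p}$ with probability $q_n=n/(n+p)$, and otherwise reports a loss. Its expected reward is [1, Lemma 1]
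$$r(n)=\int_0^1\varphi_n(F(x))\,dx,\qquad \varphi_n(u)=nu^{n+p-1}(1-u).$$
We consider instances with a unique optimal arm $n^\star$. Write $\Delta_n=r(n^\star)-r(n)$, and call $\Delta(F)=\min_{n\ne n^\star}\Delta_n$ the *gap*. The regret is $\mathcal R_T=\mathbb E\sum_{t\le T}\Delta_{n_t}$, and $\mathcal R_\infty=\sup_T\mathcal R_T$. The next assumption is made only where stated.

**Assumption 2** (Unimodality). *$r$ is nondecreasing up to $n^\star$ and nonincreasing afterwards.*

The best achievable constant is
$$V_{\rm all}(N,\Delta)=\inf_{\text{algorithms}}\ \sup_{F:\,\Delta(F)\ge\Delta}\mathcal R_\infty .$$
We define $V_{\rm uni}$ in the same way under Assumption 2. Set
$$\lambda(\Delta)=\log(e/\Delta)\ \text{ if }p=1,\qquad \lambda(\Delta)=1\ \text{ if }p\ge2.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $c_p$, $C_p$ and $\Theta_p$ may depend on $p$ only.

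**Related works** The closest work is [1], which is presented for $p\ge4$. Under unimodality, its Local-Greedy algorithm has a regret bound with leading term $\sum_n\Delta_n/\delta^2$, where $\delta=\min_n|r(n+1)-r(n)|$. The constant bound for its Greedy-Grid algorithm sums $1/\Delta_n$ over a neighborhood of $n^\star$ and adds terms with squared gaps in the denominator. Without unimodality, its general guarantee grows as $\log T$.

Bounded regret is known to be possible in structured bandits whose optimal arm is sufficiently informative [2], and a related identifiability condition governs the success of greedy play [3]. Since every arm here identifies $F$, these works suggest that finiteness should not depend on unimodality. They do not give the size of the constant in this model.

Our testing argument adapts that of Bubeck, Perchet and Rigollet [4]. Our algorithms use successive elimination [5], confidence levels in the style of [6], and the idea of proposing an arm and then verifying it [7]. Treating extreme quantiles separately also appears in counterfactual estimation for auctions [8].

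Table 1: Optimal constant regret, for $N\ge2$ and $\Delta\le c_p$.

| Instances | Range | $p\ge2$ | $p=1$ |
|---|---|---|---|
| Unimodal | any $N$ | $\Theta_p(1/\Delta)$ | $\Theta(\log(1/\Delta)/\Delta)$ |
| Arbitrary | $N\le c_p/\Delta$ | $\Theta_p(N/\Delta)$ | $\Theta(N\log(1/\Delta)/\Delta)$ |
| Arbitrary | $N>1/\Delta$ | $\Theta_p(\Delta^{-3/2})$ | $\Theta(\Delta^{-3/2}\log(1/\Delta))$ |

**Outline and contributions.** Section 2 controls all the estimates from a block of samples by one random variable. As a by-product, it answers the question left open after Lemma 3 of [1]. Section 3 presents two algorithms, `Climb` for unimodal rewards and `Split` for arbitrary ones. Section 4 gives matching lower bounds and establishes Table 1. Complete proofs are in the appendices.

## 2 Estimating rewards from another arm

### 2.1 Properties of the expected reward

Write $d_n=r(n+1)-r(n)$. These increments are small for large $n$, which restricts the position of a well-separated optimum.

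**Lemma 1.** *We have $n^\star\le1/\Delta(F)$. If $n^\star<N$, then also $n^\star\le2/\sqrt{\Delta(F)}$.*

### 2.2 Concentration of the estimates

A *block* consists of $R$ consecutive plays of an arm $k$, with $R$ and $k$ chosen beforehand. Put $m=k+p$ and $D=N+p$. Let $\widehat G$ be the empirical c.d.f. of the values observed in the block, with $\widehat G\equiv1$ if there are none. As in [1], set $\widehat F=\widehat G^{1/m}$. A hat on a functional of $F$ means that $\widehat F$ is substituted for $F$. Define
$$\tau(u)=u^{m/2}-\sqrt{1-u^m},\qquad H=\int_0^1|\tau(\widehat F(x))-\tau(F(x))|\,dx .$$

**Lemma 2.** *Conditionally on the history before the block, for every $y>0$,*
$$\mathbb P(H>y)\le3\exp(-Rq_ky^2/8).$$
*Conditionally also on the number $S$ of wins, $\mathbb P(H>y)\le3e^{-Sy^2/4}$.*

For $\theta\in(0,1]$, split the reward into a lower and an upper part:
$$r^{\le\theta}(n)=\int_0^1\varphi_n(F(x)\wedge\theta)\,dx,\qquad r^{>\theta}(n)=r(n)-r^{\le\theta}(n).$$

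**Lemma 3.** *For a block at arm $k$ and $n\in[N]$, the following hold deterministically.*

*(a) If $k\le n<2k$ and $m\ge3$, then $|\widehat r^{\le\theta}(n)-r^{\le\theta}(n)|\le48q_k\theta^{m/12}H$. If $n=k=p=1$, this error is at most $H\wedge\theta$.*

*(b) $|\widehat r^{>\theta}(n)-r^{>\theta}(n)|\le D\theta^{-D/2}H$.*

*(c) If $n\ge k-1$, then $|\widehat d_n-d_n|\le CH/\sqrt{mn}$, except when $(p,k,n)=(1,2,1)$. In that case the error is at most $CH^{2/3}$.*

Part (a) says that old samples estimate the lower part more accurately as $\theta$ decreases. Part (b) says that new samples from any arm can estimate the rest.

**Corollary 1.** *Suppose $(n+p)/2\le k+p\le3(n+p-1)/2$. For every $F$, given $S\ge1$ winning values from arm $k$, with probability at least $1-\delta$,*
$$|\widehat r(n)-r(n)|\le64\sqrt{\log(3/\delta)/S}.$$

Thus the factor $n$ in [1, Theorem 1] can be removed without the Lipschitz condition of [1, Lemma 3]. Appendix A proves the results of this section.

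## 3 Bandit algorithms

### 3.1 Climb and Split

Both algorithms run epochs $\ell=1,2,\dots$, each using only its own samples. An epoch first searches for a candidate at precisions $\eta_h=2^{-h}$, for $h=1,\dots,\ell$. It then plays the candidate until a check fails, which may never happen. We write $\varepsilon=2^{-\ell}$, and $A$ is a sufficiently large absolute integer. Neither algorithm uses $T$ or $\Delta$.

#### 3.1.1 Climb

`Climb` keeps an interval of candidates and plays its left endpoint, which estimates every increment in the interval by Lemma 3(c). For $p\ge2$, set $\omega_h=1+\ell-h$ and $\rho=4$. For $p=1$, set $\omega_h=\ell$ and $\rho=8$.

**Algorithm 1** `Climb`, epoch $\ell$

1. Set $[a,b]=[1,N]$. For $h=1,\dots,\ell$:
   - Play a block of $\lceil A\omega_h4^h/a\rceil$ rounds at $a$.
   - If some $n\in[a,b)$ has $\widehat d_n>\eta_h/\sqrt n$, set $a=n+1$ for the largest such $n$.
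   - Then, if some $n\in[a,b)$ has $\widehat d_n<-\eta_h/\sqrt n$, set $b=n$ for the smallest such $n$.
2. If $a<b$, end the epoch. Otherwise set $k=a$.
3. For $i=1,2,\dots$, play a block of $\lceil Ai\rho^\ell/k\rceil$ rounds at $k$. End the epoch unless this block gives both $\widehat d_{k-1}>\varepsilon/\sqrt{k-1}$ and $\widehat d_k<-\varepsilon/\sqrt k$. Omit the first condition if $k=1$ and the second if $k=N$.

#### 3.1.2 Split

Without unimodality, the candidate must also be compared with distant arms. `Split` does so without replaying them, by combining their stored samples with fresh samples from the candidate. The *bins* are the sets $[2^j,2^{j+1})\cap[N]$. Set
$$\theta_i=e^{-i/D},\qquad L_k=\log D+\begin{cases}D/(k+p)&\text{if }k+p\ge3,\\ D\ell&\text{if }k=p=1.\end{cases}$$

**Algorithm 2** `Split`, epoch $\ell$

1. Make all arms active. For $h=1,\dots,\ell$:
   - In each bin with an active arm, play the smallest active arm $k$ for a block of $\lceil Aq_k(L_k+\ell-h)4^h\rceil$ rounds. Use this block to compute $\widehat r(n)$ for the active arms of the bin.
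   - Eliminate every active $n$ with $\widehat r(n)<\max_{n'\text{ active}}\widehat r(n')-6\eta_h$. Store its level $h(n)=h$ and the block that estimated it.
2. If several arms remain, end the epoch. Otherwise let $k$ be the remaining arm.
3. For $i=1,2,\dots$, play a new block of $AD^48^i4^\ell$ rounds at $k$. End the epoch unless, for all $n\ne k$,
$$\widehat r_{\rm new}(k)-\widehat r_{\rm new}^{>\theta_i}(n)-\widehat r_{\rm stored}^{\le\theta_i}(n)>2\eta_{h(n)}.\tag{1}$$

### 3.2 Regret upper bounds

**Theorem 1** (Unimodal rewards). *Under Assumption 2, with $\Delta=\Delta(F)>0$, `Climb` satisfies $\mathcal R_\infty\le C\lambda(\Delta)/\Delta$.*

*Proof sketch (see Appendix B.1).* For $p\ge2$, an epoch costs $O(\sqrt{n^\star}/\varepsilon)$. It is likely to keep $n^\star$ forever once $\varepsilon\le\Delta\sqrt{n^\star}/3$. The two factors $\sqrt{n^\star}$ cancel. $\square$

**Theorem 2** (Arbitrary rewards). *For every $F$ with $\Delta=\Delta(F)>0$, `Split` satisfies*
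$$\mathcal R_\infty\le\frac C\Delta\left(\frac Np\lambda(\Delta)+\log^2(N+p)\right).$$

*Proof sketch (see Appendix B.2).* The checks grow geometrically in length. The choice of $L_k$ makes the probability that a stored block misleads check $i$ decay geometrically at a faster rate. Wrong candidates are therefore cheap, and the search dominates the regret. $\square$

## 4 Regret lower bounds

**Theorem 3.** *(a) For $N\ge2$ and $0<\Delta\le c_p$, there are two unimodal instances with gap at least $\Delta$ such that every algorithm has $\mathcal R_\infty\ge c_p\lambda(\Delta)/\Delta$ on one of them.*

*(b) Let $K$ be an integer and $\Delta>0$. Suppose that either*

- *(I) $K=N\ge Cp$ and $\Delta\le c/(N+p^2)$, or*
- *(II) $C_p\le K\le N$ and $\Delta\le c/K^2$.*

*There are distributions $F_0,F_1$, with at most four atoms and gap at least $\Delta$, such that for every algorithm and every $T\ge\Delta^{-2}$,*
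$$\max_{j\in\{0,1\}}\mathcal R_T(F_j)\ge\frac c\Delta\left(1+\min\left\{\log(T\Delta^2),\ \frac Kp\lambda(\Delta)\right\}\right).$$

*Proof sketch (see Appendix C).* For (b), we build a reward with equal peaks at $p$ and $K$. A small change to the lowest atom decides which peak is higher. Arm $K$ reveals this atom only if all $K+p$ bidders draw it, so the information it provides is exponentially small in $K/p$. $\square$

**Theorem 4** (Optimal constant regret). *For every $p\ge1$ there is $c_p>0$ such that, for $N\ge2$ and $0<\Delta\le c_p$,*
$$V_{\rm uni}=\Theta_p\!\left(\frac{\lambda(\Delta)}\Delta\right),\qquad
V_{\rm all}=\begin{cases}\Theta_p\big(N\lambda(\Delta)/\Delta\big)&\text{if }N\le c_p/\Delta,\\ \Theta_p\big(\lambda(\Delta)\Delta^{-3/2}\big)&\text{if }N>1/\Delta.\end{cases}$$

*Proof.* The upper bounds of Section 3 decrease with the gap, so they apply whenever $\Delta(F)\ge\Delta$. Theorems 1 and 3(a) then give $V_{\rm uni}$.

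For $N\le c_p/\Delta$, the upper bound is Theorem 2. The lower bound is case (I) of Theorem 3 if $N\ge Cp$, and Theorem 3(a) otherwise.

For $N>1/\Delta$, Lemma 1 gives first $n^\star<N$ and then $n^\star\le2/\sqrt\Delta$. Running `Split` on the arms up to $2/\sqrt\Delta$ gives the upper bound. This step uses knowledge of $\Delta$. Case (II) with $K=\lfloor\sqrt{c/\Delta}\rfloor$ gives the lower bound. $\square$

**Discussion** The factor $N$ does not come from having many nearly optimal arms. In case (I), only two arms compete, and $\sum_{n\ne n^\star}1/\Delta_n\le1/\Delta+O_{N,p}(1)$ as $\Delta\to0$. The factor measures how long logarithmic exploration must last: $\log(T\Delta^2)/\Delta$ regret is unavoidable up to horizons $e^{cN/p}/\Delta^2$. The belief expressed in [1] is therefore false in the limit, although logarithmic growth does persist for an exponentially long time.

In case (I), Theorems 2 and 3 also match in $p$, up to absolute constants, whenever $N/p\ge\log^2(N+p)$.

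## 5 Conclusion

Constant regret requires no shape assumption once the optimal arm is unique. For fixed $p$ and small gaps, unimodality saves a factor of order $N$ when $N\le c_p/\Delta$, and of order $\Delta^{-1/2}$ when $N>1/\Delta$. We have not located the transition inside the window $c_p<N\Delta\le1$, nor determined the dependence of $V_{\rm uni}$ on $p$. We also leave open whether the rate $\Delta^{-3/2}$ is attainable without knowing $\Delta$.

## A Properties of the reward and its estimates

In this appendix, $M=n+p$ and $\bar u=1-u$. We have $d_n=\int\psi_n(F)$, where
$$\psi_n(u)=u^{M-1}\bar u\,(1-(n+1)\bar u).$$

### A.1 Proof of Lemma 1

Since $\psi_n\le u^{M-1}\bar u\le1/M$, for $n^\star\ge2$ we get $\Delta(F)\le d_{n^\star-1}\le1/n^\star$. Also,
$$2\varphi_n-\varphi_{n-1}-\varphi_{n+1}=u^{M-2}\bar u^2(1+u-n\bar u)\le 8/M^2 .$$
If $1<n^\star<N$, integrating at $n=n^\star$ gives $2\Delta(F)\le8/(n^\star)^2$. For $n^\star=1$, both claims follow from $\Delta(F)\le1$. $\square$

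### A.2 Proof of Lemma 2

The pointwise bound is the classical square-root form of Chernoff's inequality (cf. [9]). Condition on $S\ge1$ and fix $x$. Put $g=F(x)^m$, $\widehat g=\widehat G(x)$ and $Z_x=|\tau(\widehat F(x))-\tau(F(x))|$. Relative entropy dominates squared Hellinger distance, so
$$Z_x^2\le2\big[(\sqrt{\widehat g}-\sqrt g)^2+(\sqrt{1-\widehat g}-\sqrt{1-g})^2\big]\le2\,\mathrm{kl}(\widehat g,g).$$
Chernoff's bound $\mathbb P(\mathrm{kl}(\widehat g,g)\ge y)\le2e^{-Sy}$ gives
$$\mathbb Ee^{SZ_x^2/4}\le1+\int_0^\infty2e^{-y}dy=3.$$
By Jensen's inequality, $\mathbb Ee^{SH^2/4}\le3$. This is also true for $S=0$. Markov's inequality proves the second claim.

For the first claim, we may assume $y\le2$, since $H\le2$. As $S\sim\mathrm{Bin}(R,q_k)$,
$$\mathbb Ee^{-Sy^2/4}\le\exp\big(-Rq_k(1-e^{-y^2/4})\big)\le e^{-Rq_ky^2/8}.\qquad\square$$

### A.3 Proofs of Lemma 3 and Corollary 1

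If a Lipschitz function $f$ satisfies $|f'|\le B\tau'$ almost everywhere, then $|\int f(\widehat F)-\int f(F)|\le BH$. Using $\sqrt g+\sqrt{1-g}\ge1$ and $1-u^m\le1\wedge m\bar u$, we obtain
$$\tau'(u)\ge\frac{m\,u^{m/2-1}}{2\sqrt{1-u^m}}\ge u^{m/2-1}\max\left\{\frac m2,\ \frac{\sqrt m}{2\sqrt{\bar u}}\right\}.\tag{2}$$
Since $\varphi_n'(u)=nu^{M-2}(M\bar u-1)$, it follows that
$$|\varphi_n'|/\tau'\le(2n/m)\,u^{M-1-m/2}(1+M\bar u).\tag{3}$$

**Part (a).** Here $2n/m\le4q_k$ and $M-1-m/2\ge M/2-1\ge M/6$. For $u\le\theta$, the right side of (3) is at most
$$4q_k\theta^{M/12}e^{-M\bar u/12}(1+M\bar u)\le48q_k\theta^{m/12}.$$
For $u>\theta$, the function $\varphi_n(u\wedge\theta)$ is constant. If $n=k=p=1$, use $|\varphi_1'|\le1\le\tau'$ and $0\le\varphi_1(u\wedge\theta)\le\theta$.

**Part (b).** The function $\varphi_n'/n$ is the difference of $(M-1)u^{M-2}\bar u$ and $u^{M-1}$, both in $[0,1]$. Hence $|\varphi_n'|\le D$. The kernel of $r^{>\theta}$ vanishes below $\theta$, and above $\theta$ we have $\tau'\ge\theta^{D/2}$.

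**Part (c).** Differentiating and using $n+1\le M$ gives $|\psi_n'|\le2u^{M-2}(1+M\bar u)^2$. Outside the exceptional case, $M-1-m/2\ge\max\{0,(M-3)/2\}$. By (2),
$$\frac{|\psi_n'|}{\tau'}\le\frac{4e^{3/2}}{\sqrt{mM}}\,e^{-M\bar u/2}(1+M\bar u)^2\sqrt{M\bar u}\le\frac C{\sqrt{mn}}.$$
In the exceptional case, $m=3$ and $\psi_1$ is $C$-Lipschitz. Moreover,
$$|u-u'|\le|u^{3/2}-u'^{3/2}|^{2/3}\le|\tau(u)-\tau(u')|^{2/3}.$$
Jensen's inequality concludes.

**Corollary 1.** Its hypotheses give $2n/m\le4$ and $M-1-m/2\ge(M-1)/4\ge M/8$. Thus (3) is at most $32$, and Lemma 2 applies. $\square$

## B Regret analysis of Climb and Split

We analyze an epoch conditionally on its being started. Suppose that epoch $\ell$ has expected regret at most $J_\ell=(\alpha+\alpha'\ell)2^\ell$, with $\alpha,\alpha'\ge0$. Suppose also that each epoch $\ell\ge\ell_0$ ends with probability at most $1/8$. Since $2J_\ell\le J_{\ell+1}\le4J_\ell$,
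$$\mathcal R_\infty\le\sum_{\ell\le\ell_0}J_\ell+\sum_{j\ge1}8^{-j}J_{\ell_0+j}\le3J_{\ell_0}.\tag{4}$$

### B.1 Proof of Theorem 1

Call a block *accurate* if $|\widehat d_n-d_n|\le\eta/\sqrt n$ for every index $n$ for which it is used. Here $\eta=\eta_h$ at level $h$, and $\eta=\varepsilon$ in a check.

By Lemmas 2 and 3(c), a block of length $R$ at arm $k$ is inaccurate with conditional probability at most $3e^{-cRk\eta^2}$. The exceptional case of Lemma 3(c) arises only in checks with $p=1$, where the bound is $3e^{-cR\varepsilon^3}$. For large $A$, the conditional probability of inaccuracy is therefore at most $e^{-10\omega_h}$ at level $h$, and at most $e^{-10i}$ at check $i$.

**Cost of the search.** Suppose levels $1,\dots,h$ are accurate. By unimodality, $d_n>0$ implies $n<n^\star$, and $d_n<0$ implies $n\ge n^\star$. Hence, after level $h$,
$$n^\star\in[a,b],\qquad |d_n|\le2\eta_h/\sqrt n\quad\text{for all }n\in[a,b).\tag{5}$$
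Summing increments gives $\Delta_k\le4\eta_h\sqrt{k\vee n^\star}$ for every $k\in[a,b]$.

Let $\Gamma_h=\max_{k\in[a,b]}\Delta_k/k$ after level $h$. We have shown that $\Gamma_h\le4\eta_h\sqrt{n^\star}$ if the first $h$ levels are accurate. This also holds for $h=0$. The intervals are nested, so $\Gamma_h$ never increases. Splitting on the first inaccurate level $g$,
$$\mathbb E\Gamma_h\le4\sqrt{n^\star}\Big(\eta_h+\sum_{g=1}^\ell\eta_{g-1}e^{-10(\ell-g)}\Big)\le C\sqrt{n^\star}\,\eta_h .$$
The expected regret of the search is at most
$$\sum_{h=1}^\ell\big(1+A\omega_h4^h\,\mathbb E\Gamma_{h-1}\big)\le C\sqrt{n^\star}\,\big(1+\ell\,\mathbf 1\{p=1\}\big)2^\ell.\tag{6}$$

**Cost of the checks.** Suppose $k\ne n^\star$. Then $d_{k-1}\le0$ if $k>n^\star$, and $d_k\ge0$ if $k<n^\star$. Only an inaccurate block can therefore pass a check. Block $i$ is reached with conditional probability at most $e^{-10(i-1)}$, so the conditional expected regret is at most $C\Delta_k(1+\rho^\ell/k)$.

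For $p\ge2$, this has expectation at most $C(1+4^\ell\mathbb E\Gamma_\ell)\le C\sqrt{n^\star}2^\ell$. For $p=1$, a wrong candidate requires an inaccurate level, so the expectation is at most $C8^\ell\ell e^{-10\ell}\le C$. Thus (6), with a larger constant, bounds the whole epoch.

**Probability of ending.** Suppose $3\varepsilon\le\Delta\sqrt{n^\star}$. Every $n\in\{n^\star-1,n^\star\}\cap[N-1]$ satisfies $n\ge n^\star/2$, so
$$|d_n|\ge\Delta>2\varepsilon/\sqrt n.$$
If all blocks are accurate, (5) forces $a=b=n^\star$, and every check passes. The epoch thus ends with probability at most $\sum_he^{-10\omega_h}+\sum_ie^{-10i}\le1/8$.

By Lemma 1, $\Delta\sqrt{n^\star}\le1$. The first such epoch therefore satisfies $2^{\ell_0}\le6/(\Delta\sqrt{n^\star})$. Equations (4) and (6) conclude. $\square$

### B.2 Proof of Theorem 2

**Error events.** For $n\in[N]$, $h\in[\ell]$ and $i\ge0$, let $E_{n,h,i}$ be the event that $n$ is active at the start of level $h$ and that its block at this level gives
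$$|\widehat r^{\le\theta_i}(n)-r^{\le\theta_i}(n)|>\eta_h.$$
Since $\theta_0=1$, the case $i=0$ concerns the estimates used for elimination. Condition on the history before the block, and let $k$ be its arm.

If $m=k+p\ge3$, Lemmas 2 and 3(a) bound the probability by
$$3\exp\big(-cA(L_k+\ell-h)e^{im/(6D)}\big)\le3\exp\big(-cA(\log D+\ell-h+i/6)\big).$$
Here we used $e^y\ge1+y$ and $L_k=\log D+D/m$.

If $m=2$, the event is empty unless $\theta_i>2^{-\ell}$, which implies $i<D\ell$. In that case its probability is at most $3e^{-cA(L_1+\ell-h)}$, and $L_1\ge\log D+i$. In both cases, for large $A$,
$$\mathbb P(E_{n,h,i})\le D^{-10}e^{-10(\ell-h+i)}.\tag{7}$$

For $i\ge1$, let $E_i'$ be the event that check $i$ is played and its block has $49De^{i/2}H>\varepsilon$. Put $E'_0=\varnothing$. Since $q_k\ge1/D$, Lemma 2 gives
$$\mathbb P(E_i')\le3\exp\big(-cAD(8/e)^i\big)\le D^{-9}e^{-10i}.$$
Let $E_i=E_i'\cup\bigcup_{n,h}E_{n,h,i}$. Then
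$$\mathbb P(E_i)\le3D^{-9}e^{-10i}.\tag{8}$$
By Lemma 3(a,b), the two new estimates in (1) have total error at most $(48+De^{i/2})H\le49De^{i/2}H$. Consequently, outside $E_i$,
$$\text{the left side of (1) is within }2\eta_{h(n)}\text{ of }r(k)-r(n).\tag{9}$$

**Cost of the search.** Call level $h$ *accurate* if no event $E_{n,h,0}$ occurs. If levels $1,\dots,h$ are accurate, the elimination rule has three consequences:

- $n^\star$ remains active;
- arms that survive level $h$ have $\Delta_n\le8\eta_h$;
- arms eliminated at level $h$ have $\Delta_n>4\eta_h$.

Now let $\Gamma_h$ be the largest $\Delta_n$ among arms active after level $h$. It never increases, and $\Gamma_0\le1$. Splitting on the first inaccurate level and using (7),
$$\mathbb E\Gamma_h^2\le64\Big(\eta_h^2+\sum_{g=1}^\ell\eta_{g-1}^2e^{-10(\ell-g)}\Big)\le C\eta_h^2.\tag{10}$$

For any choice of one arm $k_j$ in each bin,
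$$\sum_j\frac{k_j}{(k_j+p)^2}\le\sum_{j\ge0}\min\{2^{j+1}/p^2,\,2^{-j}\}\le C/p.$$
There are at most $C\log D$ bins. Level $h$ therefore lasts at most $CW_\ell(1+\ell-h)4^h$ rounds, where
$$W_\ell=D/p+\log^2D+D\ell\,\mathbf 1\{p=1\}.$$
Each of these rounds costs at most $\Gamma_{h-1}$. By (10), the search has expected regret at most $CW_\ell2^\ell$.

**Cost of the checks.** A candidate $k\ne n^\star$ can be selected only on $E_0$. By (9) with $n=n^\star$, it can pass check $i$ only on $E_i$. By Cauchy–Schwarz, (8) and (10), the expected regret of the checks is at most
$$\sum_{i\ge0}AD^48^{i+1}4^\ell\,\mathbb E[\Gamma_\ell\mathbf 1_{E_i}]\le C2^\ell D^{-1/2}\sum_{i\ge0}(8e^{-5})^i\le C2^\ell .$$

**Probability of ending.** Suppose $8\varepsilon<\Delta$ and no $E_i$ occurs. Then $n^\star$ is the only survivor, and every other arm has $\Delta_n>4\eta_{h(n)}$. By (9), all checks pass. By (8), the epoch ends with probability at most $1/8$.

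The first such epoch has $2^{\ell_0}\le16/\Delta$. Apply (4) with $J_\ell=CW_\ell2^\ell$. $\square$

## C Proof of Theorem 3

### C.1 Auxiliary results

For a pair $(F_0,F_1)$, let $I_n$ be the relative entropy of one observation from arm $n$ under $F_0$ with respect to $F_1$. The probability of winning does not depend on the distribution. Hence $I_n$ is at most the relative entropy between the laws with c.d.f.s $F_0^{n+p}$ and $F_1^{n+p}$.

**Lemma 4** (adapted from [4]). *Let $F_0,F_1$ have gap at least $\Delta$ and different optimal arms, with $K$ optimal under $F_0$. Suppose that $I_n\le B\Delta^2$ for all $n$ and $I_K\le B\Delta^2e^{-L}$, where $L\ge0$. There is $c_B>0$, depending only on $B$, such that for every algorithm and $T\ge\Delta^{-2}$,*
$$\max_j\mathcal R_T(F_j)\ge\frac{c_B}\Delta\big(1+\min\{L,\log(T\Delta^2)\}\big).$$

*Proof.* Put $x=\Delta\max_j\mathcal R_T(F_j)$, $y=\min\{L,\log(T\Delta^2)\}$ and $T'=\lceil e^y/\Delta^2\rceil\le T$. Under $F_0$, the expected number of plays of arms other than $K$ up to time $T$ is at most $x/\Delta^2$. By the chain rule [10, Lemma 15.1], the histories before any round $t\le T'$ have relative entropy at most
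$$Bx+(T'-1)B\Delta^2e^{-L}\le B(x+1).$$
The Bretagnolle–Huber inequality [10, Theorem 14.2] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$. Thus
$$\mathbb P_0(n_t\ne K)+\mathbb P_1(n_t=K)\ge\tfrac12e^{-B(x+1)}.$$
Summing over $t\le T'$ yields $4xe^{B(x+1)}\ge e^y$. Since $y\ge0$, this bounds $x$ below by a positive constant depending on $B$. Taking logarithms also gives $y\le\log4+x+B(x+1)$. Together these imply $x\ge c_B(1+y)$. $\square$

**Lemma 5** (A hidden atom). *Let $p=1$. Suppose that $F$ has optimal arm $K\ge2$, gap at least $2\Delta$, $F(0)\ge1/4$, and $r(K)-r(1)\le C_1\Delta$. Set $z=(2C_1+4)\Delta$, and assume $z\le1/8$. For $y\in\{0,z\}$, define*
$$G_y(x)=y\ \text{ on }[0,\tfrac12),\qquad G_y(x)=F(2x-1)\ \text{ on }[\tfrac12,1].$$
*Then $(G_0,G_z)$ satisfies Lemma 4 with $B=2(2C_1+4)^2$ and $L=(K-1)\log(1/z)$.*

*Proof.* The reward under $G_y$ is $(r(n)+\varphi_n(y))/2$. So $G_0$ has optimal arm $K$ and gap at least $\Delta$. For $n\ge2$,
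$$\varphi_1(z)-\varphi_n(z)\ge(1-z)(z-2z^2)\ge z/2.$$
Under $G_z$, arm 1 therefore leads every other arm by at least $z/4-C_1\Delta/2=\Delta$.

The two laws of the maximum of $m=n+1$ values differ only by a mass $z^m$ moved from $1/2$ to $0$. Hence
$$I_n\le-F(0)^m\log\big(1-(z/F(0))^m\big)\le2z^{n+1}.\qquad\square$$

When $C_1$ is absolute and $\Delta\le c$, the lemma gives $L\ge cK\log(e/\Delta)$.

### C.2 Proof of Theorem 3(a)

Take Bernoulli values with $F=u$ on $[0,1)$, where $u\in[0.4,0.6]$. Then
$$d_n=u^{n+p-1}(1-u)\big((n+1)u-n\big).$$
Thus $d_n<0$ for all $n\ge2$, and $d_2\le-c_p$.

Choose $u_0=\frac12+C_p\Delta$ and $u_1=\frac12-C_p\Delta$. For large $C_p$ and sufficiently small $\Delta$, these give unimodal instances with gap at least $2\Delta$ and optimal arms $2$ and $1$, respectively. Bounding relative entropy by the $\chi^2$ divergence, with $m=n+p$,
$$I_n\le\frac{(u_0^m-u_1^m)^2}{u_1^m(1-u_1^m)}\le C_p\Delta^2m^2(0.9)^m\le C_p\Delta^2 .$$
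Lemma 4 with $L=0$ proves the claim for $p\ge2$.

For $p=1$, apply Lemma 5 to the instance with $u=u_0$, and let $T\to\infty$ in Lemma 4. Both $G_0$ and $G_z$ have $d_n<0$ for all $n\ge2$, so both are unimodal. $\square$

### C.3 Proof of Theorem 3(b)

Put $\Lambda=K/p$, which we may assume exceeds a large absolute constant. Set $(\kappa,\gamma)=(\frac12,\frac1{K+p^2})$ in case (I), and $(\kappa,\gamma)=(1,K^{-2})$ in case (II). In both cases, the hypothesis is $\Delta\le c\gamma$.

**Step 1: two equal peaks.** For $s\in[1,1.1]$, define
$$g(x)=xe^{-sx}+\beta xe^{-\kappa x/\Lambda},\qquad\beta=\frac{e^{-s}-\Lambda e^{-s\Lambda}}{\Lambda e^{-\kappa}-e^{-\kappa/\Lambda}}.$$
Then $g(1)=g(\Lambda)$ and $c/\Lambda\le\beta\le C/\Lambda$. The quantity
$$g'(1)=(1-s)e^{-s}+\beta(1-\kappa/\Lambda)e^{-\kappa/\Lambda}$$
is positive at $s=1$ and negative at $s=1.1$. Fix $s$ so that it vanishes. We claim that
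$$g(n/p)\le g(1)-c\gamma\qquad\text{for all }n\in[N]\setminus\{p,K\}.\tag{11}$$

*Near the first peak.* On $[0,3/2]$,
$$g''(x)=s(sx-2)e^{-sx}+\frac{\beta\kappa}\Lambda\Big(\frac{\kappa x}\Lambda-2\Big)e^{-\kappa x/\Lambda}\le-c.$$
Hence $g(x)\le g(1)-c(x-1)^2$ on this interval, and $g'(3/2)<0$. Since $p^{-2}\ge\gamma$, this proves (11) for $n/p\le3/2$.

*Near and beyond the second peak.* On $[\Lambda/2,2\Lambda]$, the function $xe^{-sx}$ and its first two derivatives are $O(\Lambda e^{-\Lambda/2})$. Consider $x\in[\Lambda/2,N/p]$ with $|x-\Lambda|\ge1/p$.

In case (I), $g'\ge c/\Lambda$ on $[\Lambda/2,\Lambda]$. Thus $g(x)\le g(\Lambda)-c/K$.

In case (II), $g''\le-c/\Lambda^2$ on $[\Lambda/2,3\Lambda/2]$, and $|g'(\Lambda)|\le2\Lambda e^{-\Lambda}$. For $K\ge C_p$, the latter is an arbitrarily small multiple of $1/(p\Lambda^2)$. Taylor's formula gives $g(x)\le g(\Lambda)-c/K^2$ for $x\le3\Lambda/2$. The bound extends to larger $x$ because $g$ decreases on $[\Lambda,\infty)$.

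*Between the peaks.* The function $(e^{sx}g'(x))''$ is a nonzero affine function times an exponential, so it has at most one zero. By Rolle's theorem, $g'$ has at most three zeros. We know that
$$g'(1)=0,\qquad g'(3/2)<0,\qquad g'(\Lambda/2)>0,\qquad g'(2\Lambda)<0.$$
So $g'$ has exactly one zero in $(3/2,\Lambda/2)$, where it changes from negative to positive. On this interval, $g\le\max\{g(3/2),g(\Lambda/2)\}\le g(1)-c\gamma$. This proves (11).

**Step 2: a distribution with this reward.** Let $v=e^{-\kappa/K}$, and let $u_\sigma=e^{-\sigma/p}<v$ for $\sigma\in[0.9,1.2]$. Write $\chi(u)=pu^{p-1}(1-u)$, so that $\varphi_n(u)=(n/p)u^n\chi(u)$. Choose $w\in(0,1)$ such that
$$(1-w)\chi(v)=w\beta\chi(u_s).$$
Up to absolute constants, $\chi(u_s)$ is of order $1$, while $\chi(v)$ and $\beta$ are of order $1/\Lambda$. Hence $w\ge c$.

Let $F^{(\sigma)}$ equal $u_\sigma$ on $[0,w)$, $v$ on $[w,1)$, and $1$ at $1$. It has three atoms, and its reward is
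$$r_\sigma(n)=w\varphi_n(u_\sigma)+(1-w)\varphi_n(v).$$
In particular, $r_s(n)=w\chi(u_s)\,g(n/p)$. By (11), arms $p$ and $K$ tie under $F^{(s)}$ and lead all other arms by at least $c\gamma$.

**Step 3: breaking the tie.** We have
$$\partial_\sigma\varphi_n(u_\sigma)=-\frac np\,u_\sigma^{n+p-1}\big((n+p)(1-u_\sigma)-1\big).$$
Its absolute value is at most $Ce^{-n/(2p)}$. Since $p(1-u_\sigma)\ge1-e^{-\sigma}$, its value at $n=p$ is at most
$$-e^{-2.4}(1-2e^{-0.9})<0.$$
For large $\Lambda$, it follows that $\partial_\sigma(r_\sigma(K)-r_\sigma(p))\ge c$, while $|\partial_\sigma r_\sigma(n)|\le C$ for every $n$.

Take $F_0=F^{(s+C_2\Delta)}$ and $F_1=F^{(s-C_2\Delta)}$, with $C_2$ a large absolute constant. If $\Delta\le c\gamma$ with $c$ small enough, both parameters lie in $[0.9,1.2]$. Both instances then have gap at least $2\Delta$, and their optimal arms are $K$ and $p$, respectively.

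**Step 4: the information carried by each arm.** Write $u_j=F_j(0)$, $m=n+p$ and $y=m/p\ge1$. Under $F_j$, the maximum of $m$ values has masses $u_j^m$, $v^m-u_j^m$ and $1-v^m$. Moreover,
$$0\le u_1^m-u_0^m\le2C_2\Delta y\,u_1^m,\qquad v^m/u_1^m\ge e^{0.8}>2.$$
Bounding relative entropy by the $\chi^2$ divergence,
$$I_n\le(u_1^m-u_0^m)^2\Big(\frac1{u_1^m}+\frac1{v^m-u_1^m}\Big)\le8C_2^2\Delta^2y^2e^{-0.9y}\le C\Delta^2e^{-n/(2p)}.$$
For $p\ge2$, Lemma 4 with $L=K/(2p)$ proves the theorem.

For $p=1$, the instance $F_0$ satisfies $F_0(0)\ge e^{-1.2}>1/4$ and $r(K)-r(1)\le C\Delta$. Lemma 5 turns it into a pair of distributions with at most four atoms and $L\ge cK\log(e/\Delta)$. Lemma 4 again concludes. $\square$
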